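\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\C}{\mathcal C}
\newcommand{\D}{\mathcal D}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\K}{\mathcal K}
\newcommand{\LL}{\mathcal L}
\newcommand{\N}{\mathcal N}
\newcommand{\U}{\mathcal U}
\newcommand{\Y}{\mathcal Y}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\dom}{dom}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}{Example}

\begin{document}

\title{Stochastic programs without duality gaps:\\ an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of Perkki\"o in [Stochastic programs without duality gaps for objectives without a lower bound, arXiv:1408.5270]. The existence of solutions, the closedness of the value function and the formula for its recession function are all read off from a single closed cone. The closedness of that cone is obtained by eliminating one scalar decision at a time. No dynamic programming, measurable selection, conditional expectation or martingale theory is needed.
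\end{abstract}

\section{Introduction}

Fix a complete probability space $(\Omega,\F,P)$ and complete sigma-algebras $\F_0\subseteq\dots\subseteq\F_T\subseteq\F$. We study the problem
\begin{equation}\label{p}\tag{$P_u$}
\text{minimize}\quad Ef(x,u):=\int f(x(\omega),u(\omega),\omega)\,dP(\omega)\quad\text{over } x\in\N,
\end{equation}
in which $u\in L^0(\F;\R^m)$ is a parameter and
\[
\N=L^0(\F_0;\R^{n_0})\times\dots\times L^0(\F_T;\R^{n_T})
\]
is the space of adapted strategies. With $n=n_0+\dots+n_T$, the integrand $f$ is jointly measurable on $\R^n\times\R^m\times\Omega$, and each $f(\cdot,\cdot,\omega)$ is a proper lower semicontinuous convex function. By convention, a random variable with a nonintegrable positive part has expectation $+\infty$.

In conjugate duality \cite{roc74,pen11}, there is no duality gap when the value function
\[
\varphi(u)=\inf_{x\in\N}Ef(x,u)
\]
is closed. Pennanen and Perkki\"o~\cite{pp12} proved closedness and attainment for integrands that are bounded below, under a linearity condition that generalizes the absence of arbitrage. Perkki\"o~\cite[Theorems~4 and~5]{per14} allowed the lower bound to depend on $x$ and computed the recession function of $\varphi$. His results are Theorems~\ref{thm:main} and~\ref{thm:U} below.

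The proof in \cite{per14} uses a theorem on local martingales \cite{js98} to reduce the problem to \cite{pp12}, where most of the work lies. There, a dynamic programming recursion is built from conditional expectations of normal integrands, and recession functions are followed through the recursion. Minimizers are selected measurably, orthogonal to certain random subspaces. A boundedness theorem from \cite{pen11} and two applications of Koml\'os' theorem then make the strategies converge. For the recession formula, \cite{per14} runs this compactness argument a second time. The theory is developed further in \cite{pp22a,pp22b} and in the monograph \cite{pp24}.\footnote{Our comparison is with \cite{per14,pp12}, the simplest proof known to us. We have not examined the presentation in \cite{pp24}.}

This article replaces that machinery by two observations. First, $f$ is not required to be adapted, so we may repeat sigma-algebras and make every decision a scalar. A scalar can escape to infinity in only two directions, and the linearity condition lets us cancel it when it does. This proves a closedness lemma for cones by one short induction. Second, applied to the cone generated by the epigraph of $f$, the lemma gives attainment, closedness and the recession formula at once. The strategies are never shown to be bounded or to converge. Beyond basic integration theory, the proof of Theorem~\ref{thm:main} quotes only textbook properties of recession functions, recalled at the start of Section~\ref{sec:lsc}.

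What we contribute is this arrangement of the proof; the tools have a history. Lemma~\ref{lem:proj} is essentially the conical case of \cite[Theorem~8]{pen11}, and its linearity hypothesis goes back to \cite{sch04,krs03} and, in finite dimensions, to \cite[Theorem~9.1]{roc70}. Passing to a random subsequence and normalizing is the method of Kabanov and Stricker~\cite{ks01}, who combine it with Gaussian elimination inside an induction over time. Taking convex combinations of outcomes and then recovering a strategy from a closedness result is familiar from utility maximization \cite{ks99}; see also \cite{ras26}, where closed cones are built up one summand at a time. The devices of subtracting $x\cdot v$ from $f$ and adding $g$ to it, in Theorems~\ref{thm:main} and~\ref{thm:U}, are those of \cite{per14}. Section~\ref{sec:MF} illustrates the theorem on optimal investment.

\section{Closedness of the value function}\label{sec:lsc}

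We begin with cones, pass to nonnegative integrands and then remove the lower bound. The space $L^0$ carries the topology of convergence in probability, so a set is closed when it contains the almost sure limits of its sequences. Relations involving $\omega$ are understood to hold outside a null set. A convex function is \emph{proper} if it is nowhere $-\infty$ and somewhere finite, and it is \emph{closed} if it is constant or else proper and lower semicontinuous.

The \emph{recession function} of a closed proper convex function $h$ is
\begin{equation}\label{rec}
h^\infty(z)=\sup_{\rho>0}\frac{h(\bar z+\rho z)-h(\bar z)}{\rho},
\end{equation}
where any $\bar z\in\dom h$ may be used. The quotient is nondecreasing in $\rho$, so the supremum is a limit. For integrands, \eqref{rec} is applied for each $\omega$, and the result is again jointly measurable \cite[Exercise~14.54]{rw98}. In finite dimensions, the closed convex cone
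\[
K_h=\cl\{\rho(z,\alpha,1)\mid \rho>0,\ h(z)\le\alpha\}
\]
has the following sections \cite[Theorems~8.2 and~8.5]{roc70}:
\begin{equation}\label{sections}
(z,\alpha,1)\in K_h\iff h(z)\le\alpha,\qquad
(z,\alpha,0)\in K_h\iff h^\infty(z)\le\alpha.
\end{equation}

The first lemma is the heart of the proof. It requires no measurability of the cones.

\begin{lemma}\label{lem:proj}
For each $\omega$, let $K(\omega)\subseteq\R^n\times\R^d$ be a nonempty closed convex cone. If $\{x\in\N\mid (x,0)\in K\}$ is a linear space, then
\[
\C=\{z\in L^0(\F;\R^d)\mid \exists x\in\N:\ (x,z)\in K\}
\]
is closed in $L^0$.
\end{lemma}

\begin{proof}
Listing each $\F_t$ as many times as $x_t$ has coordinates, we write $\N=\prod_{i=1}^nL^0(\G_i;\R)$ with $\G_1\subseteq\dots\subseteq\G_n$. We use induction on $n$, for all $d$ and all such chains. When $n=0$, the claim holds because each $K(\omega)$ is closed.

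For $n\ge1$, let $\N'=\prod_{i=2}^nL^0(\G_i;\R)$ and
\[
\D=\{(\xi,z)\in L^0(\G_1;\R)\times L^0(\F;\R^d)\mid \exists x'\in\N':\ (\xi,x',z)\in K\}.
\]
Then $\C$ is the projection of $\D$ on the $z$-component, and:
\begin{itemize}
\item[(a)] $\D$ is closed. Indeed, $\{x'\in\N'\mid(0,x',0)\in K\}$ is linear, so the induction hypothesis applies with $(\xi,z)$ in the role of $z$, and $L^0(\G_1;\R)$ is closed in $L^0$.
\item[(b)] $\D$ is stable under addition and under multiplication by nonnegative elements of $L^0(\G_1;\R)$, since $\G_1\subseteq\G_i$ for all $i$.
\item[(c)] If $(\eta,0)\in\D$, then $(-\eta,0)\in\D$, by the linearity assumption.
\end{itemize}

Let $(\xi^k,z^k)\in\D$ with $z^k\to z$ almost surely, and put $\xi=\limsup_k\xi^k$, which has values in $[-\infty,\infty]$. The indices
\[
\tau_k=\min\{j\ge k\mid |\arctan\xi^j-\arctan\xi|\le 1/k\}
\]
are finite and $\G_1$-measurable, so $(\xi^{\tau_k},z^{\tau_k})=\sum_j\one_{\{\tau_k=j\}}(\xi^j,z^j)$ is in $\D$ by (a) and (b). We may therefore assume that $\xi^k\to\xi$ almost surely.

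Let $\eta=\one_{\{\xi=+\infty\}}-\one_{\{\xi=-\infty\}}$. Since
\[
\frac{|\eta|}{1+|\xi^k|}\,(\xi^k,z^k)\to(\eta,0),
\]
we have $(\eta,0)\in\D$ by (a) and (b). Now (c) and (b) give
\[
(\xi^k-|\xi^k|\eta,\ z^k)\in\D.
\]
Where $\xi$ is finite, the first component tends to $\xi$. Where $\xi$ is infinite, it is eventually zero. The sequence thus converges almost surely, and (a) gives $z\in\C$.
\end{proof}

We also need \cite[Lemma~A1.1]{ds94}, an elementary substitute for Koml\'os' theorem. We include its standard proof.

\begin{lemma}\label{lem:comb}
Given nonnegative $\alpha^k\in L^0$, there are $\gamma^k\in\co\{\alpha^j\mid j\ge k\}$ that converge almost surely in $[0,\infty]$.
\end{lemma}

\begin{proof}
The numbers $c_k=\inf\{Ee^{-2\gamma}\mid\gamma\in\co\{\alpha^j\mid j\ge k\}\}$ increase to some $c\le1$. Pick $\gamma^k$ in the $k$th convex hull with $Ee^{-2\gamma^k}\le c+1/k$. For $j\ge k$, that hull contains $(\gamma^k+\gamma^j)/2$, so
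\[
E(e^{-\gamma^k}-e^{-\gamma^j})^2=Ee^{-2\gamma^k}+Ee^{-2\gamma^j}-2Ee^{-\gamma^k-\gamma^j}\le 2(c+1/k-c_k).
\]
Hence $e^{-\gamma^k}$ converges in $L^2$, and almost surely along a subsequence. That subsequence of $(\gamma^k)$ has the required properties.
\end{proof}

The linearity condition of \cite{pp12} concerns the set
\[
\LL=\{x\in\N\mid f^\infty(x,0)\le0\}.
\]

\begin{theorem}\label{thm:pos}
Suppose that $f\ge0$ and that $\LL$ is linear. Then $\varphi$ is closed in $L^0$, and \eqref{p} has a solution for each $u\in L^0$. Unless it is identically $+\infty$, the function $\varphi$ is proper and
\begin{equation}\label{formula}
\varphi^\infty(u)=\inf_{x\in\N}Ef^\infty(x,u).
\end{equation}
\end{theorem}

\begin{proof}
Let $K(\omega)=K_{f(\cdot,\cdot,\omega)}$ and consider the convex cone
\[
\K=\{(u,a,r)\in L^0\times\R\times\R\mid \exists x\in\N,\ \alpha\in L^1:\ (x,u,\alpha,r)\in K,\ E\alpha\le a\}.
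\]
Here $\alpha\ge0$ automatically, because $f\ge0$. By \eqref{sections},
\begin{align}
(u,a,1)\in\K&\iff Ef(x,u)\le a\ \text{ for some }x\in\N,\label{one}\\
(u,a,0)\in\K&\iff Ef^\infty(x,u)\le a\ \text{ for some }x\in\N.\label{zero}
\end{align}

We claim that $\K$ is closed. Let $(u^k,a^k,r^k)\in\K$ converge almost surely to $(u,a,r)$, and let $x^k,\alpha^k$ be as in the definition of $\K$. Applying the convex weights of Lemma~\ref{lem:comb} to all five sequences, we may assume that $\alpha^k\to\alpha$ almost surely. Fatou's lemma gives $E\alpha\le a$, so $\alpha\in L^1$. By \eqref{sections}, $\{x\in\N\mid(x,0,0,0)\in K\}=\LL$. Lemma~\ref{lem:proj}, with $z=(u,\alpha,r)$, therefore provides an $x\in\N$ with $(x,u,\alpha,r)\in K$. This proves the claim.

By \eqref{one}, the closed convex set $\{(u,a)\mid(u,a,1)\in\K\}$ contains every pair with $a>\varphi(u)$ and no pair with $a<\varphi(u)$. It is thus the epigraph of $\varphi$. As $\varphi\ge0$, it follows that $\varphi$ is closed. If $\varphi(u)$ is finite, \eqref{one} with $a=\varphi(u)$ gives a solution of \eqref{p}; otherwise every $x\in\N$ is a solution.

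Finally, let $\bar u\in\dom\varphi$. Then
\[
(u,a,0)\in\K\iff(\bar u,\varphi(\bar u),1)+\rho(u,a,0)\in\K\quad\forall\rho>0.
\]
The forward implication holds since $\K$ is a convex cone. For the converse, divide by $\rho$ and let $\rho\to\infty$. By \eqref{rec}, the right side says that $\varphi^\infty(u)\le a$, so \eqref{zero} gives \eqref{formula}.
\end{proof}

The general lower bound involves the space
\[
\N^\perp=\{v\in L^1(\F;\R^n)\mid E(x\cdot v)=0\text{ for all bounded }x\in\N\}.
\]
The next statement is \cite[Lemma~2]{per14}. We prove it directly, by the kind of truncation that underlies \cite{js98}; compare \cite[Section~4]{pp22a}.

\begin{lemma}\label{lem:perp}
If $x\in\N$, $v\in\N^\perp$ and $[x\cdot v]^+\in L^1$, then $x\cdot v$ is integrable and has mean zero.
\end{lemma}

\begin{proof}
We prove this for strategies that vanish before time $t$, by backward induction from the trivial case $t=T+1$. Given such an $x$, let $A_k=\{|x_t|\le k\}\in\F_t$. Then $\one_{A_k}x=x'+x''$, where $x'\in\N$ consists of the bounded $t$th component alone and $x''\in\N$ vanishes before time $t+1$. By the definition of $\N^\perp$, the variable $x'\cdot v$ is integrable with mean zero. So is $x''\cdot v$, by the induction hypothesis, since $[x''\cdot v]^+\le[x\cdot v]^++|x'\cdot v|$. Hence
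\[
E\one_{A_k}[x\cdot v]^-=E\one_{A_k}[x\cdot v]^+,
\]
and we conclude by monotone convergence.
\end{proof}

We can now prove the main theorem, \cite[Theorem~4]{per14}.

\begin{theorem}\label{thm:main}
Suppose that $\LL$ is linear and that, for some $\lambda>0$, $v\in\N^\perp$ and $\beta\in L^1$,
\[
f(x,u,\omega)\ge x\cdot v(\omega)+\lambda[x\cdot v(\omega)]^++\beta(\omega)\quad\forall(x,u)\in\R^n\times\R^m.
\]
Then $\varphi$ is closed in $L^0$, and \eqref{p} has a solution for each $u\in L^0$. Unless it is identically $+\infty$, the function $\varphi$ is proper and satisfies \eqref{formula}.
\end{theorem}

\begin{proof}
Let $h=f-x\cdot v-\beta$. Then $h\ge\lambda[x\cdot v]^+$ and, by \eqref{rec},
\begin{equation}\label{hrec}
h^\infty=f^\infty-x\cdot v\ge\lambda[x\cdot v]^+.
\end{equation}
For $x\in\N$ and any random variable $\psi\ge\lambda[x\cdot v]^+$, we have $E(\psi+x\cdot v)=E\psi$. Indeed, Lemma~\ref{lem:perp} applies if $[x\cdot v]^+\in L^1$, and otherwise both sides are $+\infty$. Thus
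\[
Ef=Eh+E\beta\quad\text{and}\quad Ef^\infty=Eh^\infty\quad\text{on }\N\times L^0.
\]
If $x\in\LL$, then $Eh^\infty(x,0)\le0$, so $h^\infty(x,0)=0$. Conversely, if $x\in\N$ and $h^\infty(x,0)\le0$, then \eqref{hrec} gives $f^\infty(x,0)\le x\cdot v\le0$. So $h$ and $f$ define the same set $\LL$, and all the claims follow from Theorem~\ref{thm:pos} applied to $h$.
\end{proof}

The proviso $\varphi\not\equiv+\infty$ is tacit in \cite{per14}, where the proof of the recession formula starts from a point of $\dom\varphi$. It cannot be omitted.

\begin{example}
Let $f(x,u,\omega)=\zeta(\omega)$, where $\zeta\ge0$ is finite but not integrable. The hypotheses of Theorem~\ref{thm:main} hold with $v=0$, $\beta=0$ and $\LL=\N$, while $\varphi\equiv+\infty$.
\end{example}

For duality, one needs closedness in a locally convex space. Let $\U,\Y\subseteq L^0(\F;\R^m)$ be linear spaces in separating duality under $\langle u,y\rangle=E(u\cdot y)$. We assume that both contain $L^\infty$, as the decomposable spaces of \cite{per14} do. In particular, $\U\subseteq L^1$. By the Hahn--Banach theorem, the weak topology $\sigma(\U,\Y)$ and the Mackey topology $\tau(\U,\Y)$ have the same closed convex functions. The following is \cite[Theorem~5]{per14}, and we deduce it in the same way.

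\begin{theorem}\label{thm:U}
Let $g$ be a jointly measurable function on $\R^m\times\Omega$, convex and lower semicontinuous in its first argument. Suppose that $Eg$ and $Eg^\infty$ are finite on $\U$, that $Eg$ is $\tau(\U,\Y)$-continuous, that $\LL$ is linear and that, for some $\lambda>0$ and $v\in\N^\perp$,
\[
f(x,u,\omega)\ge x\cdot v(\omega)+\lambda[x\cdot v(\omega)]^+-g(u,\omega)\quad\forall(x,u)\in\R^n\times\R^m.
\]
Then $\varphi$ is closed in $\U$, and \eqref{p} has a solution for each $u\in\U$. Unless it is identically $+\infty$ on $\U$, the function $\varphi$ is proper and satisfies \eqref{formula} on $\U$.
\end{theorem}

\begin{proof}
Almost surely, $g$ is finite at all rational points and hence, by convexity, everywhere. By \eqref{rec}, $(f+g)^\infty=f^\infty+g^\infty$ and $g^\infty(0)=0$, so Theorem~\ref{thm:main} applies to $f+g$. Its value function $\varphi_g$ is convex and lower semicontinuous in $L^0$. It is then lower semicontinuous in the norm of $L^1$, hence in $\sigma(L^1,L^\infty)$, and hence on $\U$ in $\sigma(\U,\Y)$ and $\tau(\U,\Y)$.

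For $u\in\U$, the variable $g(u)$ is integrable, so the two problems have the same solutions and $\varphi(u)=\varphi_g(u)-Eg(u)>-\infty$. Since $Eg$ is continuous, the convex function $\varphi$ is closed in $\U$. Taking limits of difference quotients at a point of $\U\cap\dom\varphi$, with monotone convergence for those of $Eg$, we get
\[
\varphi^\infty(u)=\varphi_g^\infty(u)-Eg^\infty(u)=\inf_{x\in\N}E[f^\infty(x,u)+g^\infty(u)]-Eg^\infty(u).
\]
As $g^\infty(u)$ is integrable, this is \eqref{formula}.
\end{proof}

\section{Application to mathematical finance}\label{sec:MF}

Let $s=(s_t)_{t=0}^T$ be an adapted price process, and denote the gains of a strategy by $G(x)=\sum_{t=0}^{T-1}x_t\cdot\Delta s_{t+1}$. An agent who owes the amount $u$ at time $T$ faces the problem
\begin{equation}\label{alm}\tag{ALM}
\text{minimize}\quad EV(u-G(x))\quad\text{over }x\in\N.
\end{equation}
The loss function $V:\R\to\R$ is convex, nondecreasing and nonconstant, with $V(0)=0$, and it may be unbounded below. Its conjugate $V^*(y)=\sup_w\{wy-V(w)\}$ is nonnegative. The market is \emph{free of arbitrage} if $x\in\N$ and $G(x)\ge0$ imply $G(x)=0$. The following is a variant of \cite[Theorem~7 and Remark~2]{per14}.

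\begin{theorem}
Suppose that the market is free of arbitrage and that $s$ is a martingale under a probability measure $Q\ll P$ whose density $y$ satisfies $EV^*(\lambda_iy)<\infty$, $i=1,2$, for some $0<\lambda_1<\lambda_2$. Then \eqref{alm} has a solution for every $Q$-integrable $u\in L^0$. Its optimal value is lower semicontinuous along sequences that converge both in $P$-probability and in $L^1(Q)$.
\end{theorem}

\begin{proof}
Take $f(x,u)=V(u-G(x))+\lambda_2y|u|$. Since $V^\infty(w)\le0$ exactly when $w\le0$, the absence of arbitrage gives $\LL=\{x\in\N\mid G(x)=0\}$, which is linear. By the martingale property, $v_t=-\lambda_1y\Delta s_{t+1}$ for $t<T$ and $v_T=0$ define an element of $\N^\perp$. Fenchel's inequality gives
\[
f(x,u)\ge\frac{\lambda_i}{\lambda_1}\,x\cdot v-V^*(\lambda_iy),\qquad i=1,2.
\]
Theorem~\ref{thm:main} thus applies with $\lambda=\lambda_2/\lambda_1-1$ and $\beta=-V^*(\lambda_1y)-V^*(\lambda_2y)$. The added term $\lambda_2E(y|u|)$ does not depend on $x$ and is finite and continuous on $L^1(Q)$, so both claims follow.
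\end{proof}

\begin{thebibliography}{99}

\bibitem{ds94}
F.~Delbaen and W.~Schachermayer.
A general version of the fundamental theorem of asset pricing.
\emph{Math. Ann.}, 300:463--520, 1994.

\bibitem{js98}
J.~Jacod and A.~N. Shiryaev.
Local martingales and the fundamental asset pricing theorems in the discrete-time case.
\emph{Finance Stoch.}, 2:259--273, 1998.

\bibitem{krs03}
Yu.~Kabanov, M.~R\'asonyi, and Ch.~Stricker.
On the closedness of sums of convex cones in $L^0$ and the robust no-arbitrage property.
\emph{Finance Stoch.}, 7:403--411, 2003.

\bibitem{ks01}
Yu.~Kabanov and Ch.~Stricker.
A teachers' note on no-arbitrage criteria.
In \emph{S\'eminaire de Probabilit\'es XXXV}, Lecture Notes in Math. 1755, pages 149--152. Springer, 2001.

\bibitem{ks99}
D.~Kramkov and W.~Schachermayer.
The asymptotic elasticity of utility functions and optimal investment in incomplete markets.
\emph{Ann. Appl. Probab.}, 9:904--950, 1999.

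\bibitem{pen11}
T.~Pennanen.
Convex duality in stochastic optimization and mathematical finance.
\emph{Math. Oper. Res.}, 36:340--362, 2011. Numbering as in arXiv:1006.4083.

\bibitem{pp12}
T.~Pennanen and A.-P. Perkki\"o.
Stochastic programs without duality gaps.
\emph{Math. Program.}, 136:91--110, 2012.

\bibitem{pp22a}
T.~Pennanen and A.-P. Perkki\"o.
Dynamic programming in convex stochastic optimization.
arXiv:2203.17107, 2022.

\bibitem{pp22b}
T.~Pennanen and A.-P. Perkki\"o.
Duality in convex stochastic optimization.
arXiv:2205.02045, 2022.

\bibitem{pp24}
T.~Pennanen and A.-P. Perkki\"o.
\emph{Convex Stochastic Optimization}.
Springer, 2024.

\bibitem{per14}
A.-P. Perkki\"o.
Stochastic programs without duality gaps for objectives without a lower bound.
arXiv:1408.5270, 2014.

\bibitem{ras26}
M.~R\'asonyi.
A note on markets with semi-static trading strategies.
arXiv:2608.30558, 2026.

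\bibitem{roc70}
R.~T. Rockafellar.
\emph{Convex Analysis}.
Princeton University Press, 1970.

\bibitem{roc74}
R.~T. Rockafellar.
\emph{Conjugate Duality and Optimization}.
SIAM, 1974.

\bibitem{rw98}
R.~T. Rockafellar and R.~J.-B. Wets.
\emph{Variational Analysis}.
Springer, 1998.

\bibitem{sch04}
W.~Schachermayer.
The fundamental theorem of asset pricing under proportional transaction costs in finite discrete time.
\emph{Math. Finance}, 14:19--48, 2004.

\end{thebibliography}

\end{document}
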